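\documentclass{amsart}
\usepackage{amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\eps}{\epsilon}
\newcommand{\su}{\underline{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Model reduction with uncertain diffusion]{An elementary proof of model reduction for linear-quadratic multiscale diffusions with uncertain noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider linear-quadratic control of a slow-fast system with stable fast dynamics and a diffusion coefficient that is only known to lie in a compact set. A theorem of Bouanani, Hartmann and Kebiri states that the worst-case value function and its gradient converge to those of a reduced system as the scale parameter $\eps$ goes to zero. We give a short deterministic proof for solutions of at most quadratic growth on the whole state space, with a fixed time horizon. The noise contributes only a function of time to the value function, and $\eps$ enters only through one impulse response, which is estimated by Gronwall's inequality. The proof allows degenerate noise and gives locally uniform convergence of both the value and the gradient at the sharp rate $\sqrt\eps$. For nondegenerate noise we also discuss exit times. The statement is false if the process is stopped on leaving a bounded subset of the full state space. If only the slow variables are confined, it holds for bounded classical solutions, provided that the reduced solution is smooth up to the lateral boundary.
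\end{abstract}

\maketitle

\section{Introduction}

The fast variables of a multiscale model are rarely observed, and so the strength of the noise that drives them is often known only up to bounds. A natural quantity of interest (QoI) for a controlled system is then the optimal cost under the least favourable noise. It solves a fully nonlinear dynamic programming equation, and one would like to replace this equation by one that involves the slow variables alone. For linear dynamics and quadratic cost, this replacement is the subject of the main theorem of Bouanani, Hartmann and Kebiri \cite[Thm.~1]{BHK}, which asserts convergence of the value function and of its gradient. The purpose of this article is to give an elementary proof of it.

\subsection*{A deterministic approach to the worst-case cost}

The argument in \cite{BHK} represents both value functions by forward-backward stochastic differential equations driven by a G-Brownian motion. It compares them using It\^o calculus and martingale inequalities under a sublinear expectation, a pathwise averaging theorem, and a stability theorem.

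Our proof uses none of these tools. Since the noise is additive, the Hessian of the value function does not depend on the state, and the nonlinearity $G$ contributes only a function of time. The Hessian is determined by the minimal cost of a noise-free problem. After a rescaling of the initial state, this cost depends on $\eps$ only through the impulse response of the slow variable, which solves a \emph{linear} differential equation. We estimate the impulse response and use the fact that uniformly close functionals have close minima. This single estimate gives the convergence of the value, the gradient and the optimal feedback.

The formulation in \cite{BHK} needs one clarification. The theorem is stated there on the whole state space, and the examples have a fixed terminal time $T$. The terminal condition, however, is written at the exit time $\tau$ from a bounded subset of the full state space. These two settings are different, and we examine both. Theorem~\ref{thm} is the whole-space statement, with $\tau=T$ and solutions of at most quadratic growth. It puts no additional assumption on the coefficients. With exit from a bounded set the assertion is false, because nondegenerate fast noise ends the process at once (Proposition~\ref{prop:bounded}). The natural repair is to confine only the slow variables. We prove that version too, for nondegenerate noise and sufficiently regular bounded solutions (Proposition~\ref{prop:cylinder}).

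\subsection*{Existing work}

For a known diffusion coefficient, the same scaling was studied by Kebiri, Neureither and Hartmann \cite{KNH} by means of backward stochastic differential equations. Hu and Wang \cite{HW} prove an averaging principle for nonlinear equations driven by a nondegenerate G-Brownian motion. Their systems have no control and no singular drift in the slow equation, so they do not include the present one. The solution of linear-quadratic problems by Riccati equations goes back to Kalman \cite{Kalman}. That additive noise leaves the Riccati equation unchanged is the classical certainty equivalence principle, and Riccati equations under volatility uncertainty appear in Hu and Ji \cite{HJ}.

The limit of the singularly perturbed Riccati equation is also classical; see Kokotovi\'c and Yackel \cite{KY} and the book \cite{KKO}. The usual derivation splits the equation into three nonlinear blocks, identifies the reduced system, checks the stability of the boundary layer and applies Tikhonov's theorem. Goldys et al.\ \cite{GTYZ} follow this route for multiplicative noise. We avoid it by comparing costs directly, an idea that is familiar from the perturbation theory of optimal control \cite{Bensoussan,Dontchev}. The variable $\Delta$ in our proof is the standard deviation from the quasi-steady state \cite{KKO}, and the uniqueness step is a simple case of the short-time barrier method of Da Lio and Ley \cite{DL}. Our contribution is to reduce the theorem of \cite{BHK} to one linear estimate. Beyond calculus, the only result quoted in the proof is the solution of the deterministic regulator problem with fixed coefficients.

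\subsection*{Outline of the article}

Section~\ref{sec:slowfast} introduces the full and the reduced system. The convergence theorem is stated and proved in Section~\ref{sec:convergence}. Section~\ref{sec:example} shows by an example that the rate is sharp, and Section~\ref{sec:conclusions} concludes. The two exit problems are treated in Appendices~\ref{app:bounded} and~\ref{app:cylinder}, which the proof of the theorem does not use.

\section{Slow-fast system}\label{sec:slowfast}

Write $x=(r,u)\in\R^{n_s}\times\R^{n_f}=\R^n$ for the slow and fast variables, and let $0<\eps\le1$. We are given matrices
\[
A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\in\R^{n\times n},\qquad
B=\begin{pmatrix}B_1\\B_2\end{pmatrix}\in\R^{n\times k},
\]
where $A_{22}$ is Hurwitz, that is, its eigenvalues have negative real parts. The scaling of \cite{BHK} can be written as
\[
D=\diag(I_{n_s},\eps^{-1/2}I_{n_f}),\qquad A^\eps=DAD,\qquad B^\eps=DB.
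\]
The state $X=(R,U)$ obeys
\begin{equation}\label{sde}
dX_s=(A^\eps X_s+B^\eps\alpha_s)\,ds+DC_s\,dW_s,\qquad X_t=x.
\end{equation}
Here $W$ is an $m$-dimensional Brownian motion, $\alpha$ is the control, and $C$ is an unknown adapted process with values in a nonempty compact set $\Theta\subset\R^{n\times m}$. The cost is
\begin{equation}\label{cost}
J=\frac12\,\E\left[\int_t^T\big(q_0(R_s)+|\alpha_s|^2\big)\,ds+q_1(R_T)\right],\qquad q_i(r)=r^\top Q_ir,
\end{equation}
with symmetric positive semidefinite $Q_0,Q_1$. The reduced system has the same cost and the dynamics
\[
d\bar R_s=(\bar A\bar R_s+\bar B\alpha_s)\,ds+\bar DC_s\,dW_s,
\]
where
\[
L=-A_{12}A_{22}^{-1},\qquad \bar D=(I_{n_s},L),\qquad \bar A=A_{11}+LA_{21},\qquad \bar B=\bar DB.
\]

\section{Convergence of the quantity of interest}\label{sec:convergence}

\subsection*{Dynamic programming equations}

For symmetric $n\times n$ matrices $M$ let
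\[
G(M)=\frac12\max_{C\in\Theta}\tr(CC^\top M).
\]
This is the generator of the G-Brownian motion associated with $\Theta$; see \cite{DHP}. It is monotone, subadditive, positively homogeneous and Lipschitz continuous. Define
\begin{align*}
\cH^\eps[v]&=\partial_tv+G(D\,\nabla^2v\,D)+\langle\nabla v,A^\eps x\rangle-\tfrac12|(B^\eps)^\top\nabla v|^2+\tfrac12q_0(r),\\
\bar\cH[v]&=\partial_tv+G(\bar D^\top\nabla^2v\,\bar D)+\langle\nabla v,\bar Ar\rangle-\tfrac12|\bar B^\top\nabla v|^2+\tfrac12q_0(r).
\end{align*}
The full and the reduced dynamic programming equations are
\begin{align}
\cH^\eps[v^\eps]&=0\quad\text{in }[0,T)\times\R^n,& v^\eps(T,x)&=\tfrac12q_1(r),\label{full}\\
\bar\cH[\bar v]&=0\quad\text{in }[0,T)\times\R^{n_s},& \bar v(T,r)&=\tfrac12q_1(r).\label{reduced}
\end{align}
These are equations (17) and (22) of \cite{BHK}, where the second-order term is denoted by $G(DD^\top\colon\nabla^2v)$. A \emph{classical solution} is of class $C^{1,2}$ for $t<T$ and continuous up to $t=T$. As for the heat equation, a growth condition is needed to single out one solution. We say that $v$ has \emph{quadratic growth} if $|v(t,x)|/(1+|x|^2)$ is bounded. The bound may depend on $\eps$.

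\subsection*{The deterministic regulator}

We use the following textbook fact \cite{Kalman}, \cite[Ch.~6]{YZ}. Let $\mathsf A,\mathsf B$ be constant matrices and let $\mathsf Q_0,\mathsf Q_1$ be symmetric positive semidefinite. Then the Riccati equation
\begin{equation}\label{riccati}
\dot P+P\mathsf A+\mathsf A^\top P-P\mathsf B\mathsf B^\top P+\mathsf Q_0=0,\qquad P(T)=\mathsf Q_1,
\end{equation}
has a unique symmetric solution on $[0,T]$, and
\begin{equation}\label{lqr}
x^\top P(t)x=\min_{\alpha\in L^2(t,T)}\left\{\int_t^T\big(x_s^\top\mathsf Q_0x_s+|\alpha_s|^2\big)\,ds+x_T^\top\mathsf Q_1x_T\right\},
\end{equation}
where $\dot x_s=\mathsf Ax_s+\mathsf B\alpha_s$ and $x_t=x$. We write $P^\eps$ for the solution with data $A^\eps$, $B^\eps$, $\diag(Q_i,0)$, and $\bar P$ for the solution with data $\bar A$, $\bar B$, $Q_i$.

\subsection*{Convergence of the value function and its gradient}

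From now on $|\cdot|$ is the Euclidean or the operator norm. The letter $K$ denotes constants that do not depend on $\eps$, $t$ or $x$ and may change from line to line.

\begin{theorem}\label{thm}
Let $A_{22}$ be Hurwitz, $Q_0,Q_1$ positive semidefinite, and $\Theta$ nonempty and compact. Then each of \eqref{full} and \eqref{reduced} has exactly one classical solution of quadratic growth. For all $0<\eps\le1$, $t\in[0,T]$ and $x=(r,u)\in\R^n$ these solutions satisfy
\begin{align*}
|v^\eps(t,x)-\bar v(t,r)|&\le K\sqrt\eps\,(1+|x|^2),\\
|\nabla v^\eps(t,x)-(\nabla\bar v(t,r),0)|&\le K\sqrt\eps\,|x|.
\end{align*}
In particular, $v^\eps\to\bar v$ and $\nabla v^\eps\to(\nabla\bar v,0)$ uniformly on compact subsets of $[0,T]\times\R^n$ as $\eps\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: Explicit solutions.} Put $M^\eps=DP^\eps D$ and $\bar M=\bar D^\top\bar P\bar D$. The functions
\begin{equation}\label{explicit}
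\begin{aligned}
v^\eps(t,x)&=\tfrac12x^\top P^\eps(t)x+\int_t^TG(M^\eps(s))\,ds,\\
\bar v(t,r)&=\tfrac12r^\top\bar P(t)r+\int_t^TG(\bar M(s))\,ds
\end{aligned}
\end{equation}
solve \eqref{full} and \eqref{reduced}. Indeed, the time derivative of the integral cancels the second-order term, and what remains is \eqref{riccati}. Uniqueness is checked in Step~4.

\smallskip
\emph{Step 2: The impulse response.} Consider the $n_s\times n$ matrices
\[
\Phi^\eps(s)=(I_{n_s},0)\,e^{sA^\eps}D,\qquad \bar\Phi(s)=e^{s\bar A}\bar D,
\]
and choose $\kappa>0$ with $|e^{sA_{22}}|\le Ke^{-\kappa s}$ for $s\ge0$. We claim that
\begin{equation}\label{kernel}
\big|(\Phi^\eps(s)-\bar\Phi(s))z\big|\le K\big(\eps|z|+e^{-\kappa s/\eps}|z_2|\big)
\end{equation}
for $s\in[0,T]$ and $z=(z_1,z_2)\in\R^{n_s}\times\R^{n_f}$.

Since $\dot\Phi^\eps=\Phi^\eps AD^2$, the blocks of $\Phi^\eps=(\Phi_1,\Phi_2)$ satisfy
\[
\dot\Phi_1=\Phi_1A_{11}+\Phi_2A_{21},\qquad
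\eps\dot\Phi_2=\Phi_1A_{12}+\Phi_2A_{22},\qquad \Phi^\eps(0)=(I_{n_s},0).
\]
Variation of constants in the second equation gives $|\Phi_2(s)|\le K\max_{[0,s]}|\Phi_1|$. By the first equation and Gronwall's inequality, $\Phi^\eps$ and $\dot\Phi_1$ are therefore bounded on $[0,T]$, uniformly in $\eps$. In terms of $\Delta=\Phi_2-\Phi_1L$ the equations read
\[
\dot\Delta=\eps^{-1}\Delta A_{22}-\dot\Phi_1L,\qquad \dot\Phi_1=\Phi_1\bar A+\Delta A_{21},\qquad\Delta(0)=-L.
\]
Variation of constants, applied to each in turn, yields
\[
|\Delta(s)|\le K(\eps+e^{-\kappa s/\eps}),\qquad
|\Phi_1(s)-e^{s\bar A}|\le K\int_0^s|\Delta(\sigma)|\,d\sigma\le K\eps.
\]
As $(\Phi^\eps-\bar\Phi)z=(\Phi_1-e^{s\bar A})\bar Dz+\Delta z_2$, this proves \eqref{kernel}.

\smallskip
\emph{Step 3: Comparison of the minima.} Fix $t$ and a unit vector $z\in\R^n$. For $\Phi\in\{\Phi^\eps,\bar\Phi\}$ and $\alpha\in L^2(t,T)$ let
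\begin{gather*}
r_s=\Phi(s-t)z+\int_t^s\Phi(s-\sigma)B\alpha_\sigma\,d\sigma,\\
\cJ(\Phi,\alpha)=\int_t^T\big(q_0(r_s)+|\alpha_s|^2\big)\,ds+q_1(r_T).
\end{gather*}
For $\Phi=\Phi^\eps$, the path $r_s$ is the slow component of the noise-free full system started at $Dz$. For $\Phi=\bar\Phi$, it solves the noise-free reduced system started at $\bar Dz$. Hence, by \eqref{lqr},
\[
z^\top M^\eps(t)z=\min_\alpha\cJ(\Phi^\eps,\alpha),\qquad
z^\top\bar M(t)z=\min_\alpha\cJ(\bar\Phi,\alpha).
\]
A minimiser satisfies $\|\alpha\|_{L^2}^2\le\cJ(\Phi,0)\le K$, so both minima can be taken over the same ball, of radius independent of $\eps$, $t$ and $z$. For $\alpha$ in this ball the two paths are bounded by $K$. By \eqref{kernel} and the Cauchy--Schwarz inequality, they differ at time $s$ by at most $K(\sqrt\eps+e^{-\kappa(s-t)/\eps}|z_2|)$. The running costs thus differ by at most $K\sqrt\eps$. Adding the terminal costs and taking minima, we obtain
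\begin{equation}\label{minima}
\big|z^\top(M^\eps(t)-\bar M(t))z\big|\le K\big(\sqrt\eps+e^{-\kappa(T-t)/\eps}|z_2|\big).
\end{equation}
The matrices are symmetric. Taking first all unit vectors $z$, and then those with $z_2=0$, gives
\begin{equation}\label{hessian}
|M^\eps(t)-\bar M(t)|\le K\big(\sqrt\eps+e^{-\kappa(T-t)/\eps}\big),\qquad
|M^\eps_{11}(t)-\bar P(t)|\le K\sqrt\eps.
\end{equation}
In particular $M^\eps$ is bounded. The blocks of $P^\eps$ are $M^\eps_{11}$, $\sqrt\eps M^\eps_{12}$, $\sqrt\eps M^\eps_{21}$ and $\eps M^\eps_{22}$, and $G$ is Lipschitz. Therefore
\[
|P^\eps(t)-\diag(\bar P(t),0)|\le K\sqrt\eps,\qquad
\int_0^T|G(M^\eps)-G(\bar M)|\,ds\le K\sqrt\eps.
\]
Both estimates of the theorem now follow from \eqref{explicit}.

\smallskip
\emph{Step 4: Uniqueness.} Fix $\eps$, let $v$ be a classical solution of \eqref{full} of quadratic growth, and put $w=\pm(v-v^\eps)$, with either sign. Subtract the two equations and use that $G$ is subadditive and $\nabla v^\eps$ is linear in $x$. This gives $c>0$ such that $|w|\le c(1+|x|^2)$ and
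\[
\cN[w]:=\partial_tw+G(D\,\nabla^2w\,D)+c|x||\nabla w|+c|\nabla w|^2\ge0.
\]
For $\lambda,N>0$ let
\[
\rho=e^{\lambda(T-t)}(1+|x|^2),\qquad h(\rho)=2c\big(\sqrt{N^2+\rho^2}-N\big).
\]
We have $0<h''\le h'\le2c$ for $\rho\ge1$. On the strip $T-t\le1/\lambda$, each of $|x||\nabla\rho|$, $|\nabla\rho|^2$ and $|\nabla^2\rho|$ is at most $4e\rho$. Hence $\cN[h(\rho)]\le(c'-\lambda)\rho h'(\rho)$ there, with $c'$ independent of $\lambda$ and $N$. Fix $\lambda>c'$.

The function $w-h(\rho)$ is negative at $t=T$ and tends to $-\infty$ as $|x|\to\infty$, uniformly in $t$. At a positive maximum over the strip we would have $0\le\cN[w]\le\cN[h(\rho)]<0$. So $w\le h(\rho)$, and $N\to\infty$ gives $w\le0$, that is, $v=v^\eps$ on the strip. Finitely many strips of the same width cover $[0,T]$. The same argument applies to \eqref{reduced}.
\end{proof}

\begin{remark}
The solution \eqref{explicit} is the worst-case optimal cost. For adapted square-integrable $\alpha$, It\^o's formula and \eqref{riccati} turn \eqref{sde}--\eqref{cost} into
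\[
J=\frac12x^\top P^\eps(t)x+\frac12\,\E\int_t^T\Big(\tr\big(C_sC_s^\top M^\eps(s)\big)+\big|\alpha_s+(B^\eps)^\top P^\eps(s)X_s\big|^2\Big)ds.
\]
Thus the feedback $-(B^\eps)^\top\nabla v^\eps$ guarantees $J\le v^\eps$ for every $C$. A deterministic $C$ that maximises the trace forces $J\ge v^\eps$ for every $\alpha$.
\end{remark}

\begin{remark}
Since $B^\eps$ may be of order $\eps^{-1/2}$, convergence of the gradient alone does not imply convergence of the optimal feedback. But $(B^\eps)^\top\nabla v^\eps=B^\top M^\eps D^{-1}x$ and $D^{-1}x=(r,\sqrt\eps u)$, so \eqref{hessian} gives
\[
\big|(B^\eps)^\top\nabla v^\eps(t,x)-\bar B^\top\nabla\bar v(t,r)\big|\le K\big(\sqrt\eps+e^{-\kappa(T-t)/\eps}\big)|x|.
\]
The feedback therefore converges for every $t<T$.
\end{remark}

\section{Illustration: a linear-quadratic regulator}\label{sec:example}

We take the coefficients of \cite[Sec.~4.1]{BHK}, where the small parameter is our $\sqrt\eps$:
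\[
A=\begin{pmatrix}-2&-1\\1&-2\end{pmatrix},\qquad B=\begin{pmatrix}0.1\\2\end{pmatrix},\qquad
\Theta=\{\sqrt\theta B:0.8\le\theta\le1\},
\]
with $Q_0=0$ and $Q_1=1$. Then $L=-0.5$, $\bar A=-2.5$ and $\bar B=-0.9$, and \eqref{riccati} gives
\[
\bar P(t)=\big(1.162\,e^{5(T-t)}-0.162\big)^{-1}>0.
\]
For fixed $t<T$ we have $M^\eps_{12}(t)=-\frac12\bar P(t)+O(\sqrt\eps)$ by \eqref{hessian}. Hence, for fixed $r$ and $u$,
\begin{align*}
v^\eps(t,r,u)-v^\eps(t,r,-u)&=-\sqrt\eps\,\bar P(t)\,ru+O(\eps),\\
\partial_uv^\eps(t,r,u)&=-\tfrac12\sqrt\eps\,\bar P(t)\,r+O(\eps).
\end{align*}
As $\bar v$ does not depend on $u$, neither rate in Theorem~\ref{thm} can be improved. In particular, the squared error is in general of order $\eps$. The order $\eps^2$, which is mentioned in the proof in \cite{BHK} but is not part of the theorem there, does not hold for all initial data.

\section{Conclusions}\label{sec:conclusions}

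On the whole space and with a fixed horizon, model reduction of the worst-case linear-quadratic cost follows from the estimate \eqref{kernel} for a linear differential equation. The uncertainty set enters the error bound only through the Lipschitz constant of $G$. The proof needs neither nondegenerate noise nor the assumption in \cite{BHK} that the range of the control coefficient lies in that of the noise coefficient. It does rely on linear dynamics and additive noise, and we make no claim about the nonlinear extension announced in \cite[Rem.~2]{BHK}.

\appendix

\section{Exit from a bounded set}\label{app:bounded}

In both appendices we assume that the noise is nondegenerate: for some $\su>0$,
\begin{equation}\label{nondeg}
CC^\top\ge\su^2I_n\qquad\text{for all }C\in\Theta.
\end{equation}
The range condition of \cite{BHK} then holds automatically. Stopping the process when it leaves an open set $S\subset\R^n$, or at time $T$, leads to the problem
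\begin{equation}\label{exit}
\cH^\eps[v^\eps]=0\quad\text{in }[0,T)\times S,\qquad v^\eps=\tfrac12q_1\quad\text{on }\Gamma,
\end{equation}
where $\Gamma=(\{T\}\times S)\cup([0,T]\times\partial S)$. Classical solutions are $C^{1,2}$ in $[0,T)\times S$ and continuous on its closure. Constants may now depend on $S$.

We use the elementary maximum principle in the following form. Suppose that $\pm\cH^\eps[w^\pm]<0$ in $[0,T)\times S$. Then $\pm(v^\eps-w^\pm)$ cannot attain its maximum there, since at such a point the monotonicity of $G$ would give $\pm\cH^\eps[v^\eps]\le\pm\cH^\eps[w^\pm]<0$.

\begin{proposition}\label{prop:bounded}
Assume \eqref{nondeg}, let $S$ be bounded, and let $v^\eps$ be classical solutions of \eqref{exit}. Then $v^\eps\to\frac12q_1$ uniformly on $[0,T]\times S$. Unless $Q_0=Q_1=0$, this limit does not solve $\bar\cH[v]=0$ on any nonempty open set.
\end{proposition}

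\begin{proof}
Choose $\lambda>0$ with $\frac12\su^2\lambda^2-\lambda|A_{22}u|\ge1$ on $S$. Let $u_1$ be the first fast coordinate and put
\[
g=e^{\lambda u_1},\qquad w^\pm=\tfrac12q_1\pm\eps^{1/4}\big(\sup\nolimits_Sg-g\big).
\]
The fast diffusion and the drift $\eps^{-1}A_{22}u$, acting on $g$, together contribute at most $-\eps^{-3/4}g$ to $\pm\cH^\eps[w^\pm]$. All other terms are $O(\eps^{-1/2})$ on $S$. So $\pm\cH^\eps[w^\pm]<0$ for small $\eps$. The inequalities $w^-\le v^\eps\le w^+$ hold on $\Gamma$, and hence everywhere, which proves the convergence.

The function $\bar\cH[\frac12q_1]$ is a polynomial in $r$. Its constant term $G(\bar D^\top Q_1\bar D)$ is positive if $Q_1\ne0$. If $Q_1=0$, the polynomial equals $\frac12q_0$.
\end{proof}

For a concrete counterexample take $B=0$, $\Theta=\{I_n\}$, $Q_0=I_{n_s}$, $Q_1=0$ and a ball $S$. Then \eqref{exit} is a linear, uniformly parabolic Dirichlet problem with smooth coefficients, and it has a classical solution for every $\eps$.

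\section{Exit through the slow variables}\label{app:cylinder}

Now let $S=O\times\R^{n_f}$, where $O\subset\R^{n_s}$ is bounded and open; domains of this form are used in \cite{KNH}. The reduced exit problem is \eqref{exit} with $\bar\cH$ and $O$ in place of $\cH^\eps$ and $S$. The solutions are in general no longer quadratic. For the values we use perturbed test functions in the spirit of Evans \cite{Evans}, with a Lyapunov function for the fast drift (cf.~\cite{BK}). For the gradients we use the doubling argument of Ishii and Lions \cite{IL}, which is known to accommodate dissipative drifts \cite{PP}.

\begin{proposition}\label{prop:cylinder}
Assume \eqref{nondeg}. For each $\eps$ let $v^\eps$ be a bounded classical solution of \eqref{exit} with $S=O\times\R^{n_f}$. Let $\bar v$ be a classical solution of the reduced exit problem whose restriction to $[0,T)\times\overline O$ extends to a $C^{1,2}$ function on $(-\infty,T)\times\R^{n_s}$. Then $v^\eps\to\bar v$ uniformly on compact subsets of $[0,T]\times\overline S$, and $\nabla v^\eps\to(\nabla\bar v,0)$ pointwise on $[0,T]\times S$.
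\end{proposition}

\begin{proof}
By Lyapunov's theorem we may assume, after a linear change of $u$, that $\langle y,A_{22}y\rangle\le-\kappa|y|^2$ for some $\kappa>0$. Such a change preserves the hypotheses and the reduced equation. We work in the coordinates
\[
z=(\xi,y)=(r+\sqrt\eps Lu,\sqrt\eps u)=ED^{-1}x,\qquad E=\begin{pmatrix}I_{n_s}&L\\0&I_{n_f}\end{pmatrix}.
\]
The domain becomes $\{z: r=\xi-Ly\in O\}$. With derivatives taken in $z$,
\begin{align*}
\cH^\eps[v]&=\cH_0[v]+\eps^{-1}\langle\nabla_yv,A_{22}y\rangle,\\
\cH_0[v]&=\partial_tv+G(E^\top\nabla^2v\,E)+f(r,\nabla v),\\
f(r,p)&=\langle p,(\bar Ar,A_{21}r)\rangle-\tfrac12|B^\top E^\top p|^2+\tfrac12q_0(r).
\end{align*}
Neither the domain nor $\cH_0$ depends on $\eps$. For a function $\psi(t,\xi)$ we have $\cH_0[\psi]=\bar\cH[\psi]$ at $y=0$.

\smallskip
\emph{Values.} Fix $(t_0,r_0)\in[0,T)\times O$. Choose a smooth $\zeta(t,\xi)\ge0$ that vanishes near $(t_0,r_0)$ and equals $1$ outside a compact subset of $(-\infty,T)\times O$. Let $0<\eta<1$. Shift the extension of $\bar v$ slightly in time and cut it off outside a small neighbourhood of $\overline O$. This gives a compactly supported $\psi\in C^{1,2}([0,T]\times\R^{n_s})$ with $|\psi|\le\max|\bar v|+2$ and
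\[
|\psi-\bar v|<\eta,\qquad|\bar\cH[\psi]|<\eta\qquad\text{on }[0,T]\times\overline O.
\]
For constants $\mu_0,\mu_1>0$ put
\[
\chi=\log\big(1+(\mu_0+\mu_1\zeta)|y|^4\big),\qquad w^\pm=\psi(t,\xi)\pm\big(\eta(1+T-t)+\chi\big).
\]
On $\Gamma$ we have $|v^\eps-\psi|=|\bar v(t,r)-\psi(t,r+Ly)|$. This is at most $K_0=2\max|\bar v|+2$, and it is at most $\eta$ when $|y|\le\delta$, for some $\delta>0$. At points of $\Gamma$ where $\zeta\ne1$ we have $r\in\partial O$, while $\xi$ lies in a fixed compact subset of $O$, so $|y|$ is bounded away from zero. Choose $\mu_0$, \emph{independently of $\eta$}, so that $\chi\ge K_0$ at these points. Then choose $\mu_1$ so that $\chi\ge K_0$ when $\zeta=1$ and $|y|\ge\delta$. Now $w^-\le v^\eps\le w^+$ on $\Gamma$.

The first and second derivatives of $\chi$ are bounded and vanish at $y=0$. Hence $\pm\cH_0[w^\pm]$ is bounded, and at $y=0$ it equals $\pm\bar\cH[\psi]-\eta<0$. By compactness it is negative for all sufficiently small $|y|$. Moreover,
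\[
\langle\nabla_y\chi,A_{22}y\rangle\le-\frac{4\kappa\mu_0|y|^4}{1+\mu_0|y|^4}.
\]
It follows that $\pm\cH^\eps[w^\pm]<0$ on the whole domain once $\eps$ is small. Since $v^\eps$ is bounded and $\chi\to\infty$ as $|y|\to\infty$, the maximum principle gives
\begin{equation}\label{squeeze}
|v^\eps-\psi|\le(1+T)\eta+\chi\qquad\text{for }\eps<\eps_0(\eta).
\end{equation}
For $x$ in a compact set, $y\to0$ and $\xi\to r$ uniformly as $\eps\to0$. As $\eta$ is arbitrary, the values converge as claimed.

\smallskip
\emph{Gradients.} At $t=T$ there is nothing to prove. Keep $(t_0,r_0)$, fix $u_0$, and let $z_\eps=(\xi_\eps,y_\eps)$ be the new coordinates of $(r_0,u_0)$. Constants may now depend on this point. Put
\[
w(t,z)=v^\eps(t,z)-\bar v(t_0,r_0)-\langle\nabla\bar v(t_0,r_0),\xi-r_0\rangle.
\]
We have $\chi\le\mu_0|y|^4$ for $(t,\xi)$ near $(t_0,r_0)$. By Taylor's formula and \eqref{squeeze} with $\eta=\rho^2$, there is therefore $\Lambda>0$ such that, for all small $\rho>0$ and all $\eps<\eps_1(\rho)$,
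\[
|w|\le\tfrac12\Lambda\rho^2\qquad\text{if }0\le t-t_0\le\rho^2\text{ and }|z-z_\eps|\le2\rho.
\]
Let $\beta\ge\Lambda$, $\rho\le1/\beta$ and $\varphi(d)=2\rho d-d^2$. On the set where $0\le t-t_0\le\rho^2$, $|z-z_\eps|\le\rho$ and $|z-z'|\le\rho$, consider
\[
\Psi=w(t,z)-w(t,z')-\beta\varphi(|z-z'|)-\Lambda\big(|z-z_\eps|^2+t-t_0\big).
\]
We claim that $\Psi\le0$ if $\beta$ is large. This is clear if $z=z'$, $|z-z'|=\rho$, $|z-z_\eps|=\rho$ or $t-t_0=\rho^2$. Suppose that $\Psi$ has a positive maximum. At that point put
\[
\nu=\frac{z-z'}{|z-z'|},\qquad p=\beta\varphi'(|z-z'|)\nu,\qquad Z=\nabla^2w(t,z)-\nabla^2w(t,z')-2\Lambda I_n.
\]
The first-order conditions are
\begin{gather*}
\partial_tw(t,z)-\partial_tw(t,z')\le\Lambda,\\
\nabla w(t,z')=p,\qquad\nabla w(t,z)=p+2\Lambda(z-z_\eps).
\end{gather*}
Both gradients have norm at most $4$, so the terms $f(r,\nabla v^\eps)$ at $z$ and $z'$ are bounded independently of $\beta$. Moving $z$ and $z'$ together shows that $Z\le0$. Moving them in the directions $\nu$ and $-\nu$ shows that $\nu^\top Z\nu\le-8\beta$. By \eqref{nondeg}, $G(E^\top ZE)\le-c\beta$ for a fixed $c>0$. Finally, the $y$-component $p_y$ of $p$ is a nonnegative multiple of $y-y'$. The singular terms at $z$ and $z'$ therefore differ by
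\[
\eps^{-1}\big(\langle p_y,A_{22}(y-y')\rangle+2\Lambda\langle y-y_\eps,A_{22}y\rangle\big)\le K\eps^{-1}|y_\eps|^2=K|u_0|^2.
\]
Subtracting the equations for $v^\eps$ at $(t,z)$ and $(t,z')$ and using the subadditivity of $G$, we obtain $0\le K-c\beta$, with $K$ independent of $\beta$, $\rho$ and $\eps$. This is false for a sufficiently large fixed $\beta$, which proves the claim.

Taking $t=t_0$, $z=z_\eps$ and $z'\to z_\eps$ in $\Psi\le0$ gives $|\nabla w(t_0,z_\eps)|\le2\beta\rho$ for $\eps<\eps_1(\rho)$. As $\rho$ is arbitrarily small, $\nabla_zv^\eps(t_0,z_\eps)\to(\nabla\bar v(t_0,r_0),0)$. The gradient in the original coordinates, $D^{-1}E^\top\nabla_zv^\eps$, has the same limit.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} M.~Bardi and H.~Kouhkouh. Singular perturbations in stochastic optimal control with unbounded data. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023. arXiv:2208.00655.

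\bibitem{Bensoussan} A.~Bensoussan. \emph{Perturbation Methods in Optimal Control}. Wiley, 1988.

\bibitem{BHK} H.~Bouanani, C.~Hartmann, and O.~Kebiri. Model reduction and uncertainty quantification of multiscale diffusions with parameter uncertainties using nonlinear expectations. arXiv:2102.04908, 2021.

\bibitem{DL} F.~Da Lio and O.~Ley. Uniqueness results for second-order Bellman--Isaacs equations under quadratic growth assumptions and applications. \emph{SIAM J. Control Optim.}, 45:74--106, 2006.

\bibitem{DHP} L.~Denis, M.~Hu, and S.~Peng. Function spaces and capacity related to a sublinear expectation: application to G-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.

\bibitem{Dontchev} A.~L. Dontchev. \emph{Perturbations, Approximations and Sensitivity Analysis of Optimal Control Systems}. Springer, 1983.

\bibitem{Evans} L.~C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111:359--375, 1989.

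\bibitem{GTYZ} B.~Goldys, G.~Tessitore, J.~Yang, and Z.~Zhou. Multiscale linear-quadratic stochastic optimal control with multiplicative noise. arXiv:2011.09238, 2020.

\bibitem{HJ} M.~Hu and S.~Ji. Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity. arXiv:1508.07693, 2015.

\bibitem{HW} M.~Hu and F.~Wang. Probabilistic approach to singular perturbations of viscosity solutions to nonlinear parabolic PDEs. arXiv:1903.05549, 2019.

\bibitem{IL} H.~Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations}, 83:26--78, 1990.

\bibitem{Kalman} R.~E. Kalman. Contributions to the theory of optimal control. \emph{Bol. Soc. Mat. Mexicana}, 5:102--119, 1960.

\bibitem{KNH} O.~Kebiri, L.~Neureither, and C.~Hartmann. Singularly perturbed forward-backward stochastic differential equations: application to the optimal control of bilinear systems. arXiv:1802.04978, 2018.

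\bibitem{KKO} P.~V. Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly. \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.

\bibitem{KY} P.~V. Kokotovi\'c and R.~A. Yackel. Singular perturbation of linear regulators: basic theorems. \emph{IEEE Trans. Automat. Control}, 17:29--37, 1972.

\bibitem{PP} A.~Porretta and E.~Priola. Global Lipschitz regularizing effects for linear and nonlinear parabolic equations. \emph{J. Math. Pures Appl.}, 100:633--686, 2013.

\bibitem{YZ} J.~Yong and X.~Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer, 1999.

\end{thebibliography}

\end{document}
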